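# A regularized interior-point method of nearly optimal bit complexity for convex quadratic programs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization allows an interior-point method to factorize its Newton systems in a fixed order. We show that it can also shorten the numbers in those systems while preserving both their structure and the exactness of the result. Consider a convex quadratic program with $N$ variables and constraints and integer data of size $L$, given with a tree decomposition of width $\tau$ of the graph of its KKT matrix. We compute its least-norm primal–dual solution exactly, or else the smallest perturbations that make the primal and dual feasible. The method is deterministic and takes $\tilde O(N\tau^2L)$ *bit* operations with fast matrix multiplication, and $\tilde O(N\tau^{5/2}L)$ without it. No assumption is made on rank, interior points, degeneracy or conditioning. For bounded $\tau$ the bound is optimal in the worst case up to logarithmic factors, because the solution may have $\Omega(NL)$ bits.

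**Mathematics Subject Classification** 90C20 · 90C51 · 90C33 · 65F50 · 68Q25

## 1 Introduction

Our subject is the convex quadratic program (QP) and its dual,

$$\underset{x}{\text{minimize}}\quad c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{P}$$

$$\underset{x,y,z}{\text{maximize}}\quad b^Ty-\tfrac12x^TQx\quad\text{subject to}\quad A^Ty+z-Qx=c,\quad z\ge0.\tag{D}$$

Here $A$ is $m\times n$, $Q$ is symmetric positive semidefinite, and $N=n+m$. Linear programs (LPs) are the case $Q=0$.

An interior-point method spends most of its time on linear systems with the matrix

$$\begin{bmatrix}-(Q+D+\rho I)&A^T\\A&\delta I\end{bmatrix},\tag{1.1}$$

where $D$ is a positive diagonal matrix and, classically, $\rho=\delta=0$. Friedlander and Orban [14] take $\rho$ and $\delta$ positive. The matrix can then be factorized in an order chosen once for sparsity [29], and its inverse has norm at most $1/\min(\rho,\delta)$. They show, under assumptions on the iterates and steplengths, that the original problem is still solved. Their work raises a basic question. Can a polynomial-time method combine a fixed elimination structure, Newton systems that need only short arithmetic, and an exact answer?

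The question has a quantitative form. On integer data of size $L$, a path-following method reduces the barrier parameter by a constant factor $O(L)$ times, and the standard analyses use numbers of order $L$ bits throughout. Suppose that the graph of (1.1) has bounded treewidth, as it does for banded problems and for control problems with few states and inputs, even with a few dense rows and columns added. Methods that need a nearly linear number of arithmetic operations per reduction [13,20,21] then lead to about $NL^2$ bit operations. Yet the solution has only $O(NL)$ bits.

We close this gap. Given a tree decomposition of bounded width, our method has the following properties.

1. It solves (P)–(D) exactly in $\tilde O(NL)$ bit operations, which is optimal in the worst case up to logarithmic factors. For entries of $O(\log N)$ bits, the cost falls from cubic to quadratic in $N$.
2. Every Newton system has condition number $N^{O(1)}$ and is processed with $(\log N)^{O(1)}$ bits, whatever the data.
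3. All eliminations follow one tree, fixed in advance.
4. Rank deficiency, degeneracy and infeasibility need no separate treatment.

Theorem 2.1 gives the dependence on the width. Long arithmetic is used occasionally to rescale the problem: a pass with $\tilde O(\ell)$ bits occurs once every $\ell$ reductions, for $\ell=1,2,4,\dots$. Earlier work, and the ideas we take from it, are discussed in Sect. 3.

### Notation

Norms are Euclidean or spectral unless marked otherwise. Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $e_j$ is a unit vector. A square matrix $M$ is *monotone* if $u^TMu\ge0$ for all $u$. A number has *length* $\beta$ if it is an integer multiple of $2^{-\beta}$ of magnitude at most $2^\beta$. An array has length $\beta$ if its entries do.

We count bit operations on a random-access machine and assume $N\ge2$. The symbol $\tilde O$ hides factors polylogarithmic in $N$ and in the length parameters. We fix $\omega\in(2,3]$ such that $r\times r$ matrices of length $\beta$ can be multiplied in $\tilde O(r^\omega\beta)$ bit operations. Ordinary multiplication gives $\omega=3$, and $\omega=2.38$ is admissible [10].

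## 2 Two-sided regularization

Let $\mathcal G$ be the graph of the off-diagonal nonzeros of (1.1). For integer data, let

$$L=\sum_{i=1}^N\lceil\log_2(2+\|a_i\|_1)\rceil,\qquad\text{where }a_i\text{ is row }i\text{ of }\begin{bmatrix}Q&A^T&c\\A&0&b\end{bmatrix}.$$

This is at most a constant times the length of a sparse binary encoding of the problem.

**Theorem 2.1** *Suppose that a tree decomposition of $\mathcal G$ of width $\tau\ge1$, with $O(N)$ bags, is given. There are deterministic algorithms with the following properties.*

*(a) For integer data, $\tilde O(N\tau^{\omega-1/2}L)$ bit operations yield the vectors $\Delta b$ and $\Delta c$ of least norm for which* (P) *with $b+\Delta b$ and* (D) *with $c+\Delta c$ are feasible. If both vanish, they also yield the primal–dual solution $(x,y,z)$ that minimizes $\|(x,y)\|$. All outputs are exact rational numbers.*

*(b) If the data have length $\ell$ and some primal–dual solution has $\|(x,y)\|\le2^\ell$, then $\tilde O(N\tau^{\omega-1/2}\ell)$ bit operations yield $(x,y,z)$ with $x,z\ge0$ and*

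$$\max\{\|Ax-b\|,\ \|c+Qx-A^Ty-z\|,\ x^Tz\}\le2^{-\ell}.$$

For fixed $\tau$, a decomposition can be found in linear time [2]. With $\omega\le5/2$, the bound in (a) is $\tilde O(N\tau^2L)$. This is the usual bound for *one* sparse factorization of (1.1) in $L$-bit arithmetic.

The factor $NL$ cannot be improved. For an integer $a\ge2$, the constraints $x_1=1$, $x_{i+1}=ax_i$ give $\tau=1$ and $L=\Theta(N\log a)$. Their only solution takes $\Theta(N^2\log a)=\Theta(NL)$ bits to write down.

We work with the linear complementarity problem

$$\mathrm{LCP}(M,q):\qquad s=Mw+q,\quad w\ge0,\quad s\ge0,\quad w^Ts=0.$$

The optimality conditions of (P)–(D) take this form with $y=y^+-y^-$ and

$$w=\begin{bmatrix}x\\y^+\\y^-\end{bmatrix},\qquad M=\begin{bmatrix}Q&-A^T&A^T\\A&0&0\\-A&0&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\\b\end{bmatrix}.\tag{2.1}$$

This $M$ is monotone. The splitting of $y$ at most doubles the dimension and the sizes of the bags. From now on $N$ denotes the order of $M$.

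We use two classical facts [11, Sect. 3.1]. A monotone LCP has a solution if its linear constraints are feasible. If $M-\kappa I$ is monotone for some $\kappa>0$, then $\mathrm{LCP}(M,q)$ has exactly one solution for every $q$.

Near an iterate, an interior-point method sees a rescaled matrix $DMD$ whose entries may be very large. One would like to keep only their leading digits, but these do not determine the Newton step. For example, if

$$M=t\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+\begin{bmatrix}\gamma&0\\0&0\end{bmatrix},\qquad\gamma\ge0,$$

then $(I+M)^{-1}\to ee^T/(2+\gamma)$ as $t\to\infty$. We therefore round a different matrix,

$$Y+\eta I,\qquad\text{where}\quad Y=M(I+\eta M)^{-1}=\eta^{-1}\big(I-(I+\eta M)^{-1}\big).\tag{2.2}$$

Adding $\eta I$ is the regularization of [14] with $\rho=\delta=\eta$. The Yosida approximation $Y$ applies the same regularization with $w$ and $s$ exchanged: it replaces a direction $(\Delta w,\Delta s)$ by $(\Delta w+\eta\Delta s,\Delta s)$. Passing to $Y$ bounds the number of digits before the binary point. Adding $\eta I$ allows trailing digits to be dropped without loss of monotonicity.

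**Lemma 2.2** *(a) If $K-\kappa I$ is monotone and $\kappa>0$, every principal submatrix of $K$ has an inverse of norm at most $1/\kappa$. (b) If $M$ is monotone and $\eta>0$, then $Y$ is monotone and $\|Y\|\le1/\eta$.*

*Proof* A principal submatrix $K_J$ satisfies $\kappa\|u\|^2\le u^TK_Ju\le\|u\|\|K_Ju\|$, which gives (a). For (b), write $u=(I+\eta M)v$. Then $Yu=Mv$ and $u^TYu=v^TMv+\eta\|Mv\|^2\ge\eta\|Yu\|^2$. □

The obstacle is that $Y$ is dense even when $M$ is tridiagonal. Our main technical step, Proposition 6.3, rounds (2.2) within a class of compactly represented matrices. This class contains the sparse matrices of interest, and the operation can be repeated on it indefinitely with no growth in the rank of the representation.

## 3 Related approaches

### 3.1 Regularized interior-point methods

Diagonal regularization of (1.1) was implemented by Altman and Gondzio [1], and the stability of the resulting factorization was analyzed by Gill et al. [16]. Pougkakiotis and Gondzio [26] obtain a polynomial iteration bound with $\rho$ and $\delta$ equal to the barrier parameter. Cipolla and Gondzio [8] keep them fixed within an outer proximal loop. These methods move the proximal center. Ours also changes the scaling in which the regularization is applied.

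### 3.2 Treewidth

Dong et al. [13] solve LPs to accuracy $\epsilon$ in $\tilde O(N\tau^2\log(1/\epsilon))$ arithmetic operations. Their width is that of the graph of $AA^T$. For an LP, the treewidth of $\mathcal G$ exceeds it by at most one. Gu and Song [20] lower the exponent of $\tau$ to $(\omega+1)/2$, and Gu et al. [21] treat structured QPs. These randomized algorithms are the closest predecessors of ours. Their bounds charge one unit for an operation on numbers whose length grows with $\log(1/\epsilon)$.

### 3.3 Bit complexity

The classical bound for monotone LCPs is $O(N^3L)$ arithmetic operations [23]. For dense LPs, the cost per bit of accuracy is now essentially that of a matrix product [9,28]. Ghadiri et al. [15] account for word length in methods of this kind. Their LP bounds contain a product of two logarithms of the accuracy, one for the iterations and one for the precision.

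Iterative refinement [18,30] obtains high accuracy from a solver of fixed accuracy, but does not bound that solver's cost. Graven and Nannicini [19] show that growth in the solutions of the subproblems is an obstacle. LP has recently been shown to be strongly polynomial; see Li et al. [24], whose bound has degree 50. Their algorithm also replaces rescaled problems by short approximations, which are dense.

We know of no earlier bit bound that is nearly linear in both $N$ and $L$ for general LPs of bounded treewidth.

### 3.4 Borrowed techniques

Our recursion on the precision follows the fast Euclidean algorithm [27] and its analogue for lattice reduction [25]. The inner iteration uses delayed updates of the scaling, due to Karmarkar [22], and the hyperbolic-cosine potential of Cohen et al. [9], in the deterministic manner of van den Brand [5]. Implicit storage of the iterate on a tree comes from [13].

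The matrices of Sect. 6 are hierarchically semiseparable [6]. Their inversion [17] and the orthogonalization of their bases [4] are standard. What we add is their combination with (2.2), which bounds the length of the representation independently of the input, and the transfer of steps back to the unregularized problem.

## 4 A recursive regularized interior-point method

Call $(w,s)$ *$(\mu,\gamma)$-central* if $w,s>0$ and $|w_is_i/\mu-1|\le\gamma$ for all $i$. Both algorithms below return a vector $\Delta$, and the new pair is by definition $(w+\Delta,s+M\Delta)$. The equation $s=Mw+q$ is therefore preserved exactly, and $q$ need not be passed.

### 4.1 The recursion

The first algorithm reduces $\mu$ by the factor $4^\ell$.

---

**Algorithm 4.1** $\mathrm{Advance}(M,w,s,\mu,\ell)$

The matrix $M$ is monotone, $\mu$ is an integer power of $4$, $\ell\in\{1,2,4,\dots\}$, and $(w,s)$ is $(\mu,\frac14+\frac1{16\ell})$-central.

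Step 1. **[Rescale]** Choose a diagonal matrix $D$ of powers of two such that $w'=D^{-1}w/\sqrt\mu$ lies in $[1,2)^N$. Set $s'=Ds/\sqrt\mu$ and $M'=DMD$.

Step 2. **[Regularize and round]** Let $\eta$ be the largest power of two not exceeding $2^{-13}N^{-2}8^{-\ell}$. Round $w',s'$ to the nearest multiples $\tilde w,\tilde s$ of $\eta$. With $Y=M'(I+\eta M')^{-1}$, find $\tilde M$ such that

$$\|\tilde M-Y-\eta I\|\le\eta/2.\tag{4.1}$$

Step 3. **[Recurse]** If $\ell=1$, set $\tilde\Delta=\mathrm{Reduce}(\tilde M,\tilde w,\tilde s)$. Otherwise set $\tilde\Delta=\Delta_1+\Delta_2$, where

$$\begin{aligned}\Delta_1&=\mathrm{Advance}(\tilde M,\tilde w,\tilde s,1,\ell/2),\\ \Delta_2&=\mathrm{Advance}(\tilde M,\tilde w+\Delta_1,\tilde s+\tilde M\Delta_1,4^{-\ell/2},\ell/2).\end{aligned}$$

Step 4. **[Lift]** With $\Delta^\circ=(I+\eta M')^{-1}\tilde\Delta$, find $\Delta'$ such that $(1+\|M'\|)\|\Delta'-\Delta^\circ\|\le\eta$. Return $\Delta=\sqrt\mu D\Delta'$.

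---

### 4.2 The Newton iteration

Newton steps are taken only at the bottom of the recursion. There $\eta=\Theta(N^{-2})$, regardless of the data and of the final accuracy.

---

**Algorithm 4.2** $\mathrm{Reduce}(M,w_0,s_0)$

The matrix $M$ is monotone, and $(w_0,s_0)\in[\frac14,2]^{2N}$ is $(1,\frac38)$-central.

Step 0. **[Initialize]** Let $\lambda$ be the least power of two with $\lambda\ge64\ln(6N)$. Let $\theta=1/(256\lambda)$, and let $T$ be the least power of two with $T\ge\sqrt N/\theta^2$. Define the targets $\sigma_t=(1-t/T)w_0s_0+(t/T)e/4$. Perform Steps 1 and 2 for $t=0,\dots,T-1$.

Step 1. **[Stored values]** Choose $\bar w,\bar s>0$ and $f$ such that

$$|w_t-\bar w|\le\theta\bar w,\qquad|s_t-\bar s|\le\theta\bar s,\qquad\big|f+\sinh\big(\lambda(\bar w\bar s-\bar\sigma)\big)\big|\le e/32.\tag{4.2}$$

Each entry of $\bar\sigma$ is taken from a target $\sigma_{t'}$ with $t-\theta T\le t'\le t$.

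Step 2. **[Newton step]** Let $\alpha$ be the largest power of two with $\alpha^2(\|f\|^2+N)\le\theta^2$. Set $(w_{t+1},s_{t+1})=(w_t+\Delta w,s_t+\Delta s)$, where

$$\bar s\,\Delta w+\bar w\,\Delta s=\alpha f,\qquad\Delta s=M\Delta w.\tag{4.3}$$

Step 3. **[Return]** Return any $\Delta$ with $(1+\|M\|)\|\Delta-(w_T-w_0)\|\le2^{-10}/N$.

---

The iterates $(w_t,s_t)$ are defined by exact solves of (4.3). The implementation never forms them. It needs only the approximations in Steps 1 and 3.

## 5 Convergence analysis

### 5.1 Preliminaries

**Lemma 5.1** *Let $M$ be monotone, $(w,s)\in[\frac14,2]^{2N}$, and $(w^+,s^+)=(w+\Delta,s+M\Delta)>0$. Suppose that all products $w_is_i$ and $w_i^+s_i^+$ are at most $3/2$. Then*

$$\|w^+\|_1+\|s^+\|_1\le12N,\qquad\|\Delta\|\le14N,\qquad\|M\Delta\|\le14N.$$

*If each entry of $(w^+,s^+)$ is changed by at most $\zeta$, where $13N\zeta<\min_iw_i^+s_i^+$, then the pair stays positive and each product changes by at most $13N\zeta$.*

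*Proof* From $(w^+-w)^T(s^+-s)\ge0$ we obtain

$$s^Tw^++w^Ts^+\le w^Ts+(w^+)^Ts^+\le3N.$$

This gives the first bound, and the triangle inequality gives the other two. A product changes by at most $12N\zeta+\zeta^2\le13N\zeta$. Finally, $\min(w_i^+,s_i^+)\ge w_i^+s_i^+/(12N)>\zeta$. □

### 5.2 One reduction

**Lemma 5.2** *For any choices satisfying (4.2), the iterates of Algorithm 4.2 are positive and $\|w_ts_t-\sigma_t\|_\infty\le1/64$. The relative step $\xi_t=(\Delta w/\bar w,\Delta s/\bar s)$ satisfies $\|\xi_t\|\le5\theta$. The pair $(w_0+\Delta,s_0+M\Delta)$ is $(\frac14,\frac18)$-central.*

*Proof* Put $d=w_ts_t-\sigma_t$ and $\Phi_t=\sum_i\cosh(\lambda d_i)$. We prove by induction that the iterates are positive and $\Phi_t\le3N$. This bound implies $\|d\|_\infty\le\ln(6N)/\lambda\le1/64$. Initially $\Phi_0=N$.

The targets lie in $[\frac14,\frac{11}8]$. By the induction hypothesis and (4.2), the products $\bar w_i\bar s_i$ lie in $[\frac15,\frac32]$. System (4.3) has a unique solution by Lemma 2.2(a). Divide its first equation by $\sqrt{\bar w\bar s}$, take squared norms, and use $\Delta w^T\Delta s\ge0$. This gives

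$$\tfrac15\|\xi_t\|^2\le5\alpha^2\|f\|^2\le5\theta^2.$$

Thus $\|\xi_t\|\le5\theta$, and the next iterate is at least $(1-6\theta)(\bar w,\bar s)>0$.

The change in $d$ is $\alpha f+\varepsilon$, where

$$\varepsilon=(s_t-\bar s)\Delta w+(w_t-\bar w)\Delta s+\Delta w\Delta s-(\sigma_{t+1}-\sigma_t).$$

We have

$$\|\varepsilon\|\le\big(\tfrac32\cdot5\sqrt2+\tfrac32\cdot\tfrac{25}2+\tfrac98\big)\theta^2\le32\theta^2.$$

In particular, $\|\alpha f+\varepsilon\|\le2\theta$.

Let $g=\sinh(\lambda d)$ and $\nu=\|\cosh(\lambda d)\|$, so that $\nu^2=\|g\|^2+N$. Each entry of $\bar w\bar s-\bar\sigma$ is within $6\theta$ of the corresponding entry of $d$. Since $|\sinh(a+a')-\sinh a|\le(\exp|a'|-1)\cosh a$ and $6\lambda\theta=6/256$, condition (4.2) gives $\|f+g\|\le\nu/8$. It follows that

$$g^Tf\le N-\tfrac78\nu^2,\qquad(\|f\|^2+N)^{1/2}\le\tfrac98\nu.$$

The definition of $\alpha$ then gives $\alpha\nu\ge4\theta/9$ and $\alpha N\le\theta\sqrt N$.

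For $|a'|\le1$ we have $\cosh(a+a')\le\cosh a+a'\sinh a+a'^2\cosh a$. Therefore

$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le\lambda\alpha g^Tf+32\lambda\theta^2\nu+4\lambda^2\theta^2\nu\\&\le\lambda\theta\Big(\sqrt N-\big(\tfrac7{18}-32\theta-4\lambda\theta\big)\nu\Big)\\&\le\lambda\theta\big(\sqrt N-\nu/3\big).\end{aligned}$$

Because $\nu\ge\Phi_t/\sqrt N$, we conclude that

$$\Phi_{t+1}-3N\le\Big(1-\frac{\lambda\theta}{3\sqrt N}\Big)(\Phi_t-3N)\le0.$$

This completes the induction. By Lemma 5.1 with $\zeta=2^{-10}/N$, Step 3 preserves positivity and changes each product by less than $1/64$. The final products are thus within $1/32$ of $1/4$. □

### 5.3 The recursion

The next result concerns the matrix $M$ itself, although every Newton step is computed for a regularized and rounded substitute.

**Theorem 5.3** *Algorithm 4.1 returns $\Delta$ such that $(w+\Delta,s+M\Delta)$ is $(4^{-\ell}\mu,\frac14-\frac1{16\ell})$-central.*

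*Proof* We use induction on $\ell$. The matrix $M'$ is monotone. By Lemma 2.2 and (4.1), so is $\tilde M$.

The entries of $s'$ lie in $[\frac{11}{32},\frac{21}{16}]$. Rounding changes each product by at most $4\eta\le1/(16\ell)$. Hence $(\tilde w,\tilde s)$ lies in $[\frac14,2]^{2N}$ and is $(1,\frac14+\frac1{8\ell})$-central, as the first call in Step 3 requires. If $\ell>1$, the induction hypothesis shows that the second call is also valid. By Lemma 5.2 or the induction hypothesis,

$$(w^+,s^+)=(\tilde w+\tilde\Delta,\tilde s+\tilde M\tilde\Delta)$$

is $(4^{-\ell},\frac14-\frac1{8\ell})$-central. Lemma 5.1 bounds $\|\tilde\Delta\|$ and $\|\tilde M\tilde\Delta\|$ by $14N$.

The definition of $\Delta^\circ$ gives $M'\Delta^\circ=Y\tilde\Delta$ and $\Delta^\circ=\tilde\Delta-\eta Y\tilde\Delta$. Since $\|\tilde M-Y\|\le3\eta/2$,

$$\|M'\Delta^\circ-\tilde M\tilde\Delta\|\le21\eta N,\qquad\|\Delta^\circ-\tilde\Delta\|\le\eta(14N+21\eta N)\le21\eta N.$$

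Neither bound involves $\|M'\|$. After the rounding errors of Steps 2 and 4 are added, each entry of $(w'+\Delta',s'+M'\Delta')$ is within $\zeta=23\eta N$ of the corresponding entry of $(w^+,s^+)$. Moreover,

$$13N\zeta=299\eta N^2\le4^{-\ell}/(16\ell).$$

By Lemma 5.1, the pair $(w'+\Delta',s'+M'\Delta')$ is $(4^{-\ell},\frac14-\frac1{16\ell})$-central. The result follows from

$$w+\Delta=\sqrt\mu D(w'+\Delta'),\qquad s+M\Delta=\sqrt\mu D^{-1}(s'+M'\Delta').\qquad\square$$

## 6 Implementation and bit complexity

### 6.1 Hierarchical representations

Fix a complete binary tree with $k$ leaves and $h=1+\log_2k$ levels. Each leaf owns at most $r$ consecutive indices, and $kr=O(N)$. An internal node owns the indices of its two children. For a node $v$ with children $v_1,v_2$ and any family of matrices $X$ indexed by nodes, write $\hat X_v=\operatorname{diag}(X_{v_1},X_{v_2})$.

Let $M_v$ be the principal submatrix of $M$ on the indices of $v$. An *$r$-representation* of $M$ assigns to each node matrices $U_v,V_v$ with $r$ columns such that, at every internal node,

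$$M_v=\hat M_v+\hat U_vB_v\hat V_v^T,\qquad U_v=\hat U_vR_v,\qquad V_v=\hat V_vW_v.\tag{6.1}$$

Here $R_v$ and $W_v$ are $2r\times r$, and $B_v$ is $2r\times2r$ with zero diagonal blocks. Only the *generators* are stored: $M_v,U_v,V_v$ at the leaves and $B_v,R_v,W_v$ elsewhere. They have $O(Nr)$ entries in total. The length of a representation is the length of its generators, and we take all length bounds to be at least $\log_2N$.

Diagonal scalings and diagonal shifts affect only the leaves. If the representation and a vector $u$ have length $\beta$, one upward and one downward pass through (6.1) compute $Mu$ exactly. The result has length $O(h\beta)$ and costs $\tilde O(Nr\beta)$ bit operations. All $M_v,U_v,V_v$ have norm $2^{O(h\beta)}$.

To control rounding errors, we describe computations as *circuits* on matrices of order $O(r)$. A gate forms a sum, product, transpose, inverse or Cholesky factor, or extracts or assembles a bounded number of blocks.

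**Lemma 6.1** *Suppose that a circuit has depth $d$ and inputs of length $\beta\ge\log_2(2r)$. Suppose also that its exact values, and the inverses of all matrices it factorizes, have norm at most $2^\beta$. Then all values can be computed to within $2^{-p}$ in $\tilde O(r^\omega(p+d\beta))$ bit operations per gate, using numbers of $\tilde O(p+d\beta)$ bits.*

*Proof* Each gate is $2^{O(\beta)}$-Lipschitz within distance $2^{-O(\beta)}$ of its exact arguments, provided that the argument of a Cholesky gate is symmetrized. It therefore suffices to evaluate each gate to within $2^{-p-O(d\beta)}$.

Only inverses and Cholesky factors need comment; compare [12]. The Cholesky factor of a positive definite matrix, and the inverse of that factor, are obtained from $O(1)$ products and two problems of half the order. These concern the leading block and its Schur complement, whose eigenvalues lie between the extreme eigenvalues of the matrix. Each of the $O(\log r)$ levels thus needs $O(\beta)$ additional bits, and the costs sum geometrically. A general inverse is $X^{-1}=(X^TX)^{-1}X^T$. □

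### 6.2 Elimination in a fixed order

**Lemma 6.2** *Let $K$ have an $r$-representation of length $\beta$, and let $K-2^{-\beta}I$ be monotone. The generators of an $r$-representation of $K^{-1}$ are the outputs of a circuit with $O(k)$ gates and depth $O(h)$, all of whose values have norm $2^{\tilde O(\beta)}$.*

*Proof* Lemma 2.2 gives $\|K_v^{-1}\|\le2^\beta$ for every node. Define

$$P_v=K_v^{-1}U_v,\qquad O_v=K_v^{-T}V_v,\qquad S_v=V_v^TP_v.$$

At the leaves these are computed directly. At an internal node, (6.1) gives $K_v\hat P_v=\hat U_v(I+B_v\hat S_v)$, and $\det(I+B_v\hat S_v)=\det K_v/\det\hat K_v\ne0$. Hence $K_v^{-1}\hat U_v=\hat P_vE_v$, where

$$E_v=(I+B_v\hat S_v)^{-1}=I-B_v\hat V_v^TK_v^{-1}\hat U_v.\tag{6.2}$$

The circuit uses the first expression. The second shows that $\|E_v\|=2^{O(h\beta)}$, and the same bound holds for $S_v$ by its definition. Substitution gives

$$\begin{aligned}K_v^{-1}&=\hat K_v^{-1}-\hat P_vE_vB_v\hat O_v^T,&P_v&=\hat P_vE_vR_v,\\O_v&=\hat O_v(I-\hat S_vE_vB_v)^TW_v,&S_v&=W_v^T\hat S_vE_vR_v.\end{aligned}\tag{6.3}$$

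All $E_v$ and $S_v$ are thus computed in one upward pass.

The first three identities in (6.3) have the form (6.1), except that the diagonal blocks of the coupling $-E_vB_v$ need not vanish. We remove them from the root downward. In the notation of (6.1), a diagonal block $X$ belonging to a child $u$ contributes $U_uXV_u^T$. Delete it, and add $R_uXW_u^T$ to $B_u$, or add $U_uXV_u^T$ to $M_u$ if $u$ is a leaf. This pass has depth $O(h)$ and values of norm $2^{O(h^2\beta)}$. □

### 6.3 Shortening the data

**Proposition 6.3** *Let $M$ be monotone with an $r$-representation of length $\beta$. Let $\eta\in[2^{-\beta},\frac12]$ be a power of two, and let $Y=M(I+\eta M)^{-1}$. In $\tilde O(Nr^{\omega-1}\beta)$ bit operations one can compute an $r$-representation, on the same tree and of length $O(\log(N/\eta))$, of a matrix $\tilde M$ satisfying (4.1).*

*Proof* Lemma 6.2, applied to $I+\eta M$, and (2.2) give a circuit for a representation of $Y$. Use the notation (6.1) for this representation. Its generators have norm at most a known power of two $g=2^{\tilde O(\beta)}$, with $g\ge2$. They may be far larger than $\|Y\|$, so we change bases before rounding.

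Let $\epsilon=g^{-2h-1}/4$, and define

$$G_v=U_v^TU_v+\epsilon^2I\ \text{ at a leaf},\qquad G_v=R_v^T\hat G_vR_v+\epsilon^2I\ \text{ otherwise}.$$

Factorize $G_v=C_v^TC_v$. Define $\bar C_v$ in the same way from $V$ and $W$. The replacements

$$U_v\leftarrow U_vC_v^{-1},\qquad R_v\leftarrow\hat C_vR_vC_v^{-1},\qquad B_v\leftarrow\hat C_vB_v\hat{\bar C}{}_v^T,$$

together with their analogues for $V_v$ and $W_v$, preserve (6.1). By the definition of $G_v$, the new $R_v,W_v$ and the new leaf matrices $U_v,V_v$ have norm at most one.

Next we bound the new couplings. In terms of the old bases, induction gives $G_v=U_v^TU_v+\epsilon^2\Theta_v$, where $\Theta_v=I$ at a leaf and $\Theta_v=R_v^T\hat\Theta_vR_v+I$ otherwise. Thus $\|U_v\|\le g^h$ and $\|\Theta_v\|\le g^{2h}$. The matrix

$$\begin{bmatrix}U_v\\\epsilon\Theta_v^{1/2}\end{bmatrix}C_v^{-1}$$

has orthonormal columns, and the analogous statement holds for $V_v$. If $X$ is the upper right block of the old $B_v$, it follows that

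$$\|C_{v_1}X\bar C_{v_2}^T\|\le\|U_{v_1}XV_{v_2}^T\|+(2\epsilon+\epsilon^2)g^{2h+1}\le\eta^{-1}+1.$$

The last inequality holds because $U_{v_1}XV_{v_2}^T$ is a submatrix of $Y$ and $\|Y\|\le1/\eta$. The lower left block is treated in the same way. The leaf blocks $Y_v$ also have norm at most $1/\eta$.

By (6.1), $Y$ is a sum of $h$ terms, one for each level. Each term is a product of at most $2h$ block-diagonal matrices of generators. One factor has norm at most $2/\eta$, and the others have norm at most one. Changing every generator by at most $\epsilon'=\eta^2/(16h^2)$ in norm therefore changes $Y$ by at most

$$h\,\frac2\eta\big((1+\epsilon')^{2h}-1\big)\le\frac{8h^2\epsilon'}\eta=\frac\eta2.$$

Generators of length $O(\log(N/\eta))$ achieve this accuracy. We keep the zero blocks of $B_v$ exact and add $\eta I$ to the leaf blocks.

The whole circuit has $O(k)$ gates and depth $O(h)$. Its values have norm $2^{\tilde O(\beta)}$, and $\|G_v^{-1}\|\le\epsilon^{-2}=2^{\tilde O(\beta)}$. Lemma 6.1 gives the cost $\tilde O(kr^\omega\beta)$. □

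### 6.4 Newton-step computation

Algorithm 4.2 takes $\tilde O(\sqrt N)$ steps, so it cannot visit the whole tree at each one.

**Proposition 6.4** *Suppose that the input of Algorithm 4.2 has length $O(\log N)$, with $M$ given by an $r$-representation. Then the algorithm can be carried out deterministically in $\tilde O(Nr^{\omega-1/2})$ bit operations, on numbers of $(\log N)^{O(1)}$ bits.*

*Proof* We describe the procedure in exact arithmetic and treat rounding at the end.

*The step in nested form.* With $K=M+\operatorname{diag}(\bar s/\bar w)$ and $\phi=f/\bar w$, system (4.3) becomes

$$K\Delta w=\alpha\phi,\qquad\Delta s/\bar s=\alpha\phi/\bar s-\Delta w/\bar w.$$

Append to each $U_v$ the restriction of $\phi$, and to each $V_v$ a zero column. This gives an $(r+1)$-representation of $K$. The new rows and columns of $B_v$ are zero, and the two new rows of $R_v$ equal $e_{r+1}^T$.

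Form $P_v,S_v,E_v$ for this representation as in Lemma 6.2, and put $Z_v=E_vR_v$. By (6.2), the two new rows of $E_v$ are rows of the identity. Hence both halves of $Z_v\pi$ have the same last entry as $\pi$. Define linear maps on $\mathbb R^{r+1}$ by

$$H_v\pi=\big(P_v\pi/\bar w,\ \pi_{r+1}\phi/\bar s-P_v\pi/\bar w\big)\ \text{ at a leaf},\qquad H_v=\hat H_vZ_v\ \text{ otherwise},$$

where vectors are restricted to the leaf. Since $P_v=\hat P_vZ_v$, the vector $H_{\rm root}(\alpha e_{r+1})$ is the relative step $\xi_t$, listed leaf by leaf.

We store $H_v$ at the leaves, $Z_v$ at internal nodes, and $S_v$ and $\Gamma_v=H_v^TH_v$ everywhere. At an internal node, $\Gamma_v=Z_v^T\hat\Gamma_vZ_v$. These matrices have order $O(r)$ and depend only on the values of $\bar w,\bar s,f$ below $v$. A change at one leaf therefore requires $O(h)$ gates to be reevaluated.

*Buffers.* Each node has a buffer $\pi_v\in\mathbb R^{r+1}$, initially zero. The leaves also hold settled values $(w^\circ,s^\circ)$, initially $(w_0,s_0)$. We maintain

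$$(w_t,s_t)=(w^\circ,s^\circ)+(\bar w,\bar s)\sum_vH_v\pi_v,\tag{6.4}$$

where each term is extended by zero. There are two operations.

- To *push* an internal node, add the halves of $Z_v\pi_v$ to the buffers of its children and clear $\pi_v$. To push a leaf, add $(\bar w,\bar s)H_v\pi_v$ to its settled values and clear $\pi_v$.
- To *refresh* a leaf, push all nodes on the path from the root to that leaf, in order. Its settled values now equal the true iterate. Choose new $\bar w,\bar s$ there, of length $O(\log N)$, with $|w_t-\bar w|\le\vartheta\bar w$ and $|s_t-\bar s|\le\vartheta\bar s$, where $\vartheta=\theta/(2h+1)$. Recompute $f$ there from the current target, and recompute the matrices on the path.

Both operations preserve (6.4), because $H_v$ changes only while $\pi_v$ is clear.

A Newton step adds $\alpha e_{r+1}$ to the root buffer. Whenever a buffer changes, we test $\|H_v\pi_v\|^2=\pi_v^T\Gamma_v\pi_v$. The node is declared *full* if $\|H_v\pi_v\|\ge2\vartheta$, and not full if $\|H_v\pi_v\|<\vartheta$. Either answer is allowed in between. After each step we push full internal nodes and refresh full leaves until none remain. We also refresh every leaf whenever $t$ is a multiple of $\theta T$.

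Each index belongs to $h$ nodes. By (6.4), the relative error of its stored values at the start of a step is at most $\vartheta+2h\vartheta=\theta$. Thus (4.2) holds, and Lemma 5.2 applies inductively.

*Counting.* By linearity, each buffer is a sum of contributions from individual steps, and the contribution of a given step passes through each node at most once. While the contribution of step $t$ is at $v$, its image under $H_v$ is the restriction $\xi_t|_v$. Indeed, this holds at the root, it is preserved by a push, and $H_v$ does not change while the contribution waits at $v$.

Each time $v$ is processed as full, the steps in its buffer therefore satisfy $\sum_t\|\xi_t|_v\|\ge\vartheta$. Different occasions involve disjoint sets of steps. The nodes on one level partition the indices, and there are at most $k$ of them. By the Cauchy–Schwarz inequality, the total number of such occasions is at most

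$$\frac h\vartheta\sum_t\sqrt k\,\|\xi_t\|\le5h(2h+1)\sqrt k\,T=\tilde O(N/\sqrt r).$$

There are also $O(k/\theta)=\tilde O(N/r)$ scheduled refreshes. Each push or refresh, with the tests it causes, costs $O(h)$ gates and $\tilde O(r)$ scalar operations. The value $\|f\|^2$ is updated at each refresh. The $T$ steps themselves cost $O(r^2)$ scalar operations each. If all numbers have polylogarithmic length, the total is $\tilde O(Nr^{\omega-1/2})$.

*Rounding.* Lemmas 5.1 and 5.2 show that the entries of $\bar w,\bar s$ lie between $\Omega(1/N)$ and $O(N)$, and that $\|f\|_\infty=O(N)$. We keep $f$ of length $O(\log N)$. In particular $\|K_v^{-1}\|=N^{O(1)}$.

At all times, the stored matrices are values of a circuit of depth $O(h)$ in the exact short data $M,\bar w,\bar s,f$. Their errors do not accumulate from one refresh to the next. By Lemma 6.1 they can be kept within $2^{-p}$ using $\tilde O(p)$ bits.

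Compare the computed buffers and settled values with the exact ones for the same sequence of decisions and stored values. Each difference is a sum of $N^{O(1)}$ local errors, each multiplied by $O(h)$ stored matrices of norm $2^{(\log N)^{O(1)}}$. It is therefore at most $2^{(\log N)^{O(1)}-p}$.

A polylogarithmic $p$ thus makes every test and every choice of $\bar w,\bar s$ valid for the exact procedure. After the final refresh, it also gives $w_T-w_0$ to the accuracy required in Step 3. □

### 6.5 Cost of the recursion

**Theorem 6.5** *If the input of Algorithm 4.1 has length $\beta$, with $M$ given by an $r$-representation, then the algorithm can be carried out in*

$$\tilde O\big(Nr^{\omega-1}\beta+Nr^{\omega-1/2}\ell\big)$$

*bit operations. All its Newton matrices have condition number $N^{O(1)}$.*

*Proof* Step 2 uses Proposition 6.3. Step 4 uses Lemmas 6.1 and 6.2, followed by a matrix–vector product. Since $\|M'\|=2^{O(h\beta)}$ and $\|\Delta^\circ\|=O(N)$, the returned vector can be taken of length $O(h\beta+\ell)$.

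After Step 2 the data have length $O(\ell+\log N)$, whatever the value of $\beta$. The inputs and outputs of both recursive calls therefore have length $\tilde O(\ell)$, with a hidden factor that does not grow with the depth of the recursion. Apart from the calls in Step 3, the work is $\tilde O(Nr^{\omega-1}(\beta+\ell))$.

At depth $j\ge1$ there are $2^j$ calls, each with parameter $\ell/2^j$ and input length $\tilde O(\ell/2^j)$. Each of the $\log_2\ell$ levels thus costs $\tilde O(Nr^{\omega-1}\ell)$. There are $\ell$ calls to Algorithm 4.2, and Proposition 6.4 applies to each.

In those calls $\|\tilde M\|=O(N^2)$, and the diagonal $\bar s/\bar w$ lies between $N^{-O(1)}$ and $N^{O(1)}$. Lemma 2.2(a) gives the last assertion. □

## 7 Solution of the original problem

### 7.1 Symbolic analysis

The ordering below is the standard nested dissection of a tree decomposition; see [3].

**Lemma 7.1** *Let $M$ have length $\beta$. Suppose that the graph of the nonzeros of $M$ and $M^T$ is given with a tree decomposition of width $\tau\ge1$ and $O(N)$ bags. Then an $r$-representation of length $\beta$, with $r=O(\tau\log N)$, can be built in $\tilde O(N\tau\beta)$ bit operations.*

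*Proof* Choose a bag whose removal leaves components with at most half the vertices each. Order the components recursively, one after another, and put the bag last. Each of the $O(\log N)$ levels takes $\tilde O(N\tau)$ operations.

Let $F_j$ be the set of vertices after position $j$ that have a neighbor at or before position $j$. Suppose that $u\in F_j$ belongs to the separator of a piece $X$ of the dissection. All earlier neighbors of $u$ lie in $X$. Since $X$ is an interval, it contains $j$. At most $1+\log_2N$ pieces contain $j$, so $|F_j|\le(\tau+1)(1+\log_2N)$.

Take $r=2\max(1,\max_j|F_j|)$ and divide the indices evenly among the fewest possible leaves. For a node owning the interval $J=[i,j]$, let the columns of $U_v$ be the unit vectors $e_u$ for $u\in F_{i-1}\cap J$ and the columns $M_{J,u}$ for $u\in F_j$, padded with zeros. Define $V_v$ in the same way from $M^T$.

The restriction of any such column to a child is either zero or a column of that child's matrix. Thus $R_v$ and $W_v$ can be taken with entries in $\{0,1\}$. If the children own $J_1=[i,l]$ and $J_2=[l+1,j]$, then

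$$M_{J_1,J_2}=\sum_{u\in F_l\cap J_2}M_{J_1,u}e_u^T,\qquad M_{J_2,J_1}=\sum_{u\in F_l\cap J_2}e_uM_{u,J_1}.$$

Hence (6.1) holds with a matrix $B_v$ whose entries are also in $\{0,1\}$. □

### 7.2 Initial point

We start the method with one artificial variable, as in [23]. The following result also applies to dense matrices that have an $r$-representation.

**Theorem 7.2** *Suppose that $q$ and an $r$-representation of $M$ have length $\ell$, and that $M-2^{-\ell}I$ is monotone. A nonnegative vector within $2^{-\ell}$ of the solution $w_*$ of $\mathrm{LCP}(M,q)$ can be computed deterministically in $\tilde O(Nr^{\omega-1/2}\ell)$ bit operations.*

*Proof* Divide $M$ and $q$ by a common power of two so that $\|M\|\le\frac12$ and $\|q\|\le\frac12$. This does not change $w_*$, and $M-\kappa I$ is now monotone for a known $\kappa=2^{-\tilde O(\ell)}$. From $\kappa\|w_*\|^2\le-q^Tw_*$ we get $\|w_*\|\le1/(2\kappa)$.

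Let $\Lambda$ be the least power of two with $\Lambda\ge N/\kappa$, and put

$$a=e-Me-q/\Lambda,\qquad M_+=\begin{bmatrix}M&a\\-a^T&0\end{bmatrix},\qquad q_+=\begin{bmatrix}q\\\Lambda(1+a^Te)\end{bmatrix}.$$

The matrix $M_+$ is monotone. It has an $(r+2)$-representation of length $\tilde O(\ell)$, obtained by adding the new index to the last leaf and appending the restrictions of $(a,0)$ and $e_{N+1}$ to the bases.

We have $M_+(\Lambda e)+q_+=\Lambda e$, so $(\Lambda e,\Lambda e)$ is feasible and $(\Lambda^2,0)$-central. Also $a^Te\ge0$ and $\|a\|\le2\sqrt N$. The last slack at $(w_*,0)$ is therefore at least $\Lambda-\sqrt N/\kappa\ge0$, and $(w_*,0)$ solves $\mathrm{LCP}(M_+,q_+)$.

Run Algorithm 4.1 from the central pair, with the least power of two $\ell'$ such that $2(N+1)\Lambda^24^{-\ell'}\le\kappa4^{-\ell}$. Then $\ell'=\tilde O(\ell)$. By Theorem 5.3, the result is a positive feasible pair $(w,s)$ with $w^Ts\le\kappa4^{-\ell}$. Let $\hat w$ consist of the first $N$ entries of $w$, and let $s_*$ be the slack at $(w_*,0)$. Then

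$$\kappa\|\hat w-w_*\|^2\le\big(w-(w_*,0)\big)^T(s-s_*)\le w^Ts\le\kappa4^{-\ell}.$$

Theorem 6.5 gives the cost. □

### 7.3 Exact recovery

For monotone $M$ and $\rho>0$, let $w(\rho)$ solve $\mathrm{LCP}(M+\rho I,q)$. For (2.1), this is the regularized problem of [14] with $\delta=\rho$ and both proximal centers at zero. Let $u_*$ be the element of least norm in the polyhedron

$$\mathcal U=\{s-Mw-q:\ w,s\ge0\}.$$

This polyhedron consists of the shifts $u$ for which $\mathrm{LCP}(M,q+u)$ is feasible. Limits of the following kind are classical [7,11]; we need a quantitative form.

**Lemma 7.3** *Let $M$ be monotone, let $M$ and $q$ be integer, and suppose that $\prod_i(2+|q_i|+\sum_j|M_{ij}|)\le2^{L'}$. Then the entries of $u_*$ are fractions with a common denominator, with numerators and denominator of magnitude at most $2^{L'}$, and*

$$\|\rho w(\rho)-u_*\|_\infty\le2^{2L'+2}\rho\qquad\text{for }0<\rho\le2^{-L'-1}.$$

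*If $u_*=0$, the same statements hold with $w(\rho)$ in place of $\rho w(\rho)$ and the least-norm solution of $\mathrm{LCP}(M,q)$ in place of $u_*$.*

*Proof* Every minor of $[\,M+\rho I\ \ q\,]$ is an integer polynomial in $\rho$ whose coefficients have absolute sum at most $2^{L'}$. A nonzero polynomial of this kind has no root in $(0,2^{-L'})$, because its lowest term dominates there.

Let $J$ be the support of $w(\rho_0)$ for some $\rho_0$ in this interval. Consider the vector that equals $-(M_J+\rho I)^{-1}q_J$ on $J$ and zero elsewhere. By Cramer's rule, its nonzero entries and slacks are, up to sign, such minors divided by $d(\rho)=\det(M_J+\rho I)$. Their signs are constant on the interval. This vector is therefore $w(\rho)$ throughout the interval.

Take $u\in\mathcal U$ and a solution $w'$ of $\mathrm{LCP}(M,q+u)$. Complementarity and monotonicity give

$$\big(w(\rho)-w'\big)^T\big(\rho w(\rho)-u\big)\le0.\tag{7.1}$$

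Thus $\rho w(\rho)$ lies in the ball with diameter $[\rho w',u]$. As a bounded rational function, it has a limit $\bar u$ when $\rho\to0$. We have $\bar u\in\mathcal U$, because $\rho w(\rho)\in\mathcal U$. By (7.1), $\bar u^T(\bar u-u)\le0$ for all $u\in\mathcal U$, so $\bar u=u_*$.

If $u_*=0$, then (7.1) with $u=0$ gives $\|w(\rho)\|\le\|w'\|$ for every solution $w'$. Hence $w(\rho)$ converges, and its limit is the least-norm solution.

In either case, an entry under consideration has the form $p(\rho)/d(\rho)$ and is bounded near zero. Write $d=\rho^j(d_j+\rho\tilde d)$ with $d_j\ne0$. Then $p=\rho^j(p_j+\rho\tilde p)$, and the limit is $p_j/d_j$. The four quantities $p_j,d_j,\tilde p,\tilde d$ have magnitude at most $2^{L'}$ for $\rho\le1$. For $\rho\le2^{-L'-1}$ we have $|d_j+\rho\tilde d|\ge\frac12$, and so

$$\left|\frac pd-\frac{p_j}{d_j}\right|=\frac{\rho\,|\tilde pd_j-p_j\tilde d|}{|d_j|\,|d_j+\rho\tilde d|}\le2^{2L'+2}\rho.\qquad\square$$

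*Proof of Theorem 2.1* Lemma 7.1 gives an $r$-representation of the matrix (2.1) with $r=\tilde O(\tau)$.

(a) Lemma 7.3 holds with $L'=2L$. Set $\ell=4L'+5$ and $\rho=2^{-\ell}$. Apply Theorem 7.2 to $M+\rho I$ to obtain $\hat w$ with $\|\hat w-w(\rho)\|\le2^{-\ell}$. Each entry of $\rho\hat w$ differs from the corresponding entry of $u_*$ by less than $2^{-2L'-1}$.

Distinct fractions with denominators at most $2^{L'}$ differ by at least $2^{-2L'}$. Each entry of $u_*$ is therefore the last continued-fraction convergent of its approximation that has denominator at most $2^{L'}$. It can be computed in $\tilde O(L)$ bit operations [27].

If $u_*=0$, recover the least-norm solution from $\hat w$ in the same way. It satisfies $\min(y^+,y^-)=0$, so it minimizes $\|(x,y)\|$. Its entries have a common denominator of $O(L)$ bits. Hence $z=c+Qx-A^Ty$ can be formed exactly in $\tilde O(N\tau L)$ bit operations.

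It remains to interpret $u_*$. A convex QP has a KKT point exactly when it and its dual are feasible. Thus $(u_x,u^+,u^-)\in\mathcal U$ if and only if (P) and (D) are feasible with data $c+u_x$ and $b+\Delta b$, for some $\Delta b$ with $-u^+\le\Delta b\le u^-$. For given $\Delta b$, the smallest such $(u^+,u^-)$ has norm $\|\Delta b\|$. Feasibility of (P) does not involve $c$, and feasibility of (D) does not involve $b$. The blocks of $u_*$ therefore give the two least-norm perturbations $\Delta c=u_x$ and $\Delta b=u^--u^+$.

(b) Let $\ell'$ be a sufficiently large integer multiple of $\ell+\lceil\log_2N\rceil$, and let $\rho=2^{-\ell'}$. Inequality (7.1) does not require integer data, and it gives $\|w(\rho)\|\le2^\ell$. The triple determined by $w(\rho)$ and the first block of its slack satisfies

$$Ax-b=-\rho y,\qquad c+Qx-A^Ty-z=-\rho x,\qquad x^Tz=0.$$

Use Theorem 7.2 to compute $\hat w\ge0$ within $2^{-\ell'}$ of $w(\rho)$. Read $x$ and $y$ from $\hat w$, and let $z$ be the positive part of the first block of $(M+\rho I)\hat w+q$. All three quantities in (b) are then at most $2^{O(\ell+\log N)-\ell'}\le2^{-\ell}$. □

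## 8 Looking ahead

Our results are complexity bounds. The logarithmic factors are large, and we have not tested the method numerically. The recursion, however, uses only the input and output conditions of Algorithm 4.2, so a long-step method could be tried in its place.

For growing $\tau$, our exponent $\omega-\frac12$ exceeds the exponent $(\omega+1)/2$ in the arithmetic bound of [20]. The excess arises entirely in Proposition 6.4. All the work in long arithmetic costs only $\tilde O(N\tau^{\omega-1}L)$, so a faster way to perform one reduction in short arithmetic would improve Theorem 2.1 directly.

The lower bound $\Omega(NL)$ concerns writing down the solution. The optimal value has only $O(L)$ bits, and we do not know whether it can be computed substantially faster.

Finally, Friedlander and Orban expect their regularization to extend to second-order and semidefinite cones. Proposition 6.3 makes no reference to the nonnegative orthant, which suggests that Theorem 2.1(b) has an analogue for products of small cones. We have not proved this.

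## References

1. Altman, A., Gondzio, J.: Regularized symmetric indefinite systems in interior point methods for linear and quadratic optimization. Optim. Methods Softw. **11**, 275–302 (1999)
2. Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. **25**, 1305–1317 (1996)
3. Bodlaender, H.L., Gilbert, J.R., Hafsteinsson, H., Kloks, T.: Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. J. Algorithms **18**, 238–255 (1995)
4. Börm, S.: Efficient Numerical Methods for Non-local Operators. European Mathematical Society, Zürich (2010)
5. van den Brand, J.: A deterministic linear program solver in current matrix multiplication time. In: Proc. SODA (2020)
6. Chandrasekaran, S., Gu, M., Pals, T.: A fast ULV decomposition solver for hierarchically semiseparable representations. SIAM J. Matrix Anal. Appl. **28**, 603–622 (2006)
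7. Chiche, A., Gilbert, J.C.: How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal. **23**, 425–459 (2016)
8. Cipolla, S., Gondzio, J.: Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques. arXiv:2205.01775 (2022)
9. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM **68**(1), Article 3 (2021)
10. Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic progressions. J. Symb. Comput. **9**, 251–280 (1990)
11. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
12. Demmel, J., Dumitriu, I., Holtz, O.: Fast linear algebra is stable. Numer. Math. **108**, 59–91 (2007)
13. Dong, S., Lee, Y.T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In: Proc. STOC (2021). arXiv:2011.05365
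14. Friedlander, M.P., Orban, D.: A primal–dual regularized interior-point method for convex quadratic programs. Math. Program. Comput. **4**, 71–107 (2012)
15. Ghadiri, M., Peng, R., Vempala, S.S.: The bit complexity of efficient continuous optimization. In: Proc. FOCS (2023). arXiv:2304.02124
16. Gill, P.E., Saunders, M.A., Shinnerl, J.R.: On the stability of Cholesky factorization for symmetric quasidefinite systems. SIAM J. Matrix Anal. Appl. **17**, 35–46 (1996)
17. Gillman, A., Young, P.M., Martinsson, P.-G.: A direct solver with O(N) complexity for integral equations on one-dimensional domains. Front. Math. China **7**, 217–247 (2012)
18. Gleixner, A.M., Steffy, D.E., Wolter, K.: Iterative refinement for linear programming. INFORMS J. Comput. **28**, 449–464 (2016)
19. Graven, H., Nannicini, G.: Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419 (2026)
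20. Gu, Y., Song, Z.: A faster small treewidth SDP solver. arXiv:2211.06033 (2022)
21. Gu, Y., Song, Z., Zhang, L.: A nearly-linear time algorithm for structured support vector machines. arXiv:2307.07735 (2023)
22. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**, 373–395 (1984)
23. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
24. Li, Y., Tang, J., Fang, C.: Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390 (2026)
25. Novocin, A., Stehlé, D., Villard, G.: An LLL-reduction algorithm with quasi-linear time complexity. In: Proc. STOC (2011)
26. Pougkakiotis, S., Gondzio, J.: An interior point-proximal method of multipliers for convex quadratic programming. Comput. Optim. Appl. **78**, 307–351 (2021)
27. Schönhage, A.: Schnelle Berechnung von Kettenbruchentwicklungen. Acta Inform. **1**, 139–144 (1971)
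28. Solving linear programs in truly matrix multiplication time. Preprint, arXiv:2612.24403 (2026)
29. Vanderbei, R.J.: Symmetric quasi-definite matrices. SIAM J. Optim. **5**, 100–113 (1995)
30. Weber, T., Sager, S., Gleixner, A.: Solving quadratic programs to high precision using scaled iterative refinement. Math. Program. Comput. **11**, 421–455 (2019)
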